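Claude

*Autonomous unpublished manuscript*

*Mathematics*

# On the Minimax Law of the Iterated Logarithm for the Integrated Squared Error of Density Estimates

**ABSTRACT.** We find, to second order, the smallest bound that the integrated squared error of a density estimate can obey at all large sample sizes simultaneously. The density belongs to a wavelet Besov ball $B^s_{2,q}$ on the $p$-dimensional torus, with $s>p/2$ and $2\le q\le\infty$. For $q<\infty$ the best simultaneous bound coincides with the best bound for one sample size. For $q=\infty$ no estimate can avoid an iterated logarithm. Its exact constant is found, and it changes between $p=4$ and $p=5$. A shrunken Wolverton–Wagner estimate, which is recursive and does not use the parameters of the ball, attains these bounds when $q<\infty$ or $p\le4$. A different estimate covers the remaining case.

**Key words:** recursive estimate, integrated squared error, law of the iterated logarithm, minimax bound, confidence sequence.

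**1.** Suppose that independent observations $X_1,X_2,\dots$ with a common $p$-dimensional density $f$ arrive one at a time. The estimate of Wolverton and Wagner [1],

$$f_n^{(W)}(x)=\frac{n-1}{n}f_{n-1}^{(W)}(x)+\frac1nK_n(x,X_n),\tag{1}$$

absorbs each observation through a kernel $K_n$ of increasing resolution and then discards it. Nadaraya and Babilua [2] proved that, for convolution kernels, its integrated squared error is asymptotically normal, with a variance governed by $\int f^2$. For the Rosenblatt–Parzen estimate the normal law is due to Bickel and Rosenblatt [3] and Hall [4], and the law of the iterated logarithm to Giné and Mason [5].

These theorems describe particular estimates. A recursive estimate is meant to be read after every observation, and this raises a question about all estimates. What is the lowest curve below which the error can be kept for all $n\ge N$ with a prescribed probability, and must the sample be stored to achieve it?

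For a real parameter, a guarantee for all $n$ typically costs a factor $\log\log n$ in the squared error [6–8]. For a density the fluctuations of the error are of smaller order than its mean, whose minimax value is given by Pinsker's theory [9, 10]. The question therefore concerns the second term of the bound. Our purpose is to determine this term for the classes described next.

**2.** We make two assumptions.

1⁰. The functions $1$ and $\psi_a$ ($a\in A_j$, $j\ge0$) form a periodized tensor-product Daubechies basis [11] of $L_2([0,1)^p)$ with $p$ continuous derivatives. The level $A_j$ has $d_j=(2^p-1)2^{jp}$ elements, namely the translates of $2^p-1$ functions by the points $x_a$ of the grid $2^{-j}\mathbb Z^p$. We have $|\psi_a|\le Cd_j^{1/2}$, and $\psi_a$ vanishes at distance more than $C2^{-j}$ from $x_a$.

2⁰. The numbers $s>p/2$, $Q>0$ and $2\le q\le\infty$ are fixed. The density $f=1+\sum\theta_a\psi_a$ belongs to the class $\mathcal F_q$ of densities satisfying

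$$\big\|(4^{js}e_j)_{j\ge0}\big\|_{\ell_{q/2}}\le Q^2,\qquad e_j=\sum_{a\in A_j}\theta_a^2.\tag{2}$$

If the smoothness of the wavelets exceeds $s$, then (2) describes a ball of $B^s_{2,q}$. The case $q=2$ is the Sobolev space and $q=\infty$ is the Nikol'skii space.

*Notation.* We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. A sequence $\tau_j\ge0$ is *admissible* if (2) holds with $d_j\tau_j$ in place of $e_j$. Put

$$\ell_j=\frac{n\tau_j}{1+n\tau_j},\qquad \rho_n(\tau)=\frac1n\sum_jd_j\ell_j,\qquad \sigma_n^2(\tau)=\frac2{n^2}\sum_jd_j\ell_j^3(2-\ell_j).$$

The strictly concave function $\rho_n$ has a unique admissible maximizer $\tau^{(n)}$. For $q=\infty$ it is $\tau_j^{(n)}=Q^24^{-js}/d_j$. Let $R_n=\rho_n(\tau^{(n)})$, $\sigma_n=\sigma_n(\tau^{(n)})$ and $k=k_n=n^{p/(2s+p)}$. Then

$$R_n\asymp k/n,\qquad\sigma_n\asymp\sqrt k/n.\tag{3}$$

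An *estimate* $\tilde f$ is any sequence of measurable $L_2$-valued functions $\tilde f_n(X_1,\dots,X_n)$. We set

$$T_n(\tilde f)=\frac{\|\tilde f_n-f\|^2-R_n}{\sigma_n},\qquad\kappa_n=\sqrt{2\log\log n}.$$

Our recursive estimate starts recording level $j$ after time $n_j=\lfloor d_j^{3/2}\rfloor$. Divide $A_j$ into *blocks* $B$ according to the dyadic cube of side $2^{-\lfloor\log_2(j+1)\rfloor}$ that contains $x_a$. At time $n$, call level $j$ and its blocks *active* if $n\ge2n_j$. With $m_j=n-n_j$ and $\psi_B=(\psi_a)_{a\in B}$, put

$$Y_B=\frac1{m_j}\sum_{n_j<i\le n}\psi_B(X_i),\qquad \hat v_B=\frac1{m_j}\sum_{n_j<i\le n}|\psi_B(X_i)|^2,$$

$$\hat f_n=1+\sum_{B\text{ active}}\hat\lambda_B\langle Y_B,\psi_B\rangle,\qquad\hat\lambda_B=\Big(1-\frac{\hat v_B}{m_j|Y_B|^2}\Big)_+,$$

where $\hat\lambda_B=0$ if $Y_B=0$. The vectors $(m_j/n)Y_B$ are the coefficients of (1) for the kernel $K_i(x,y)=1+\sum_{j:\,n_j<i}\sum_{a\in A_j}\psi_a(x)\psi_a(y)$. The procedure keeps $O(n^{2/3})$ running sums, of which each observation changes $O(\log n)$. It does not use $s$, $q$ or $Q$.

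**Theorem 1.** *Let 1⁰ and 2⁰ hold with $q<\infty$, and let $z$ be real.*

*a) We have*
$$\lim_{N\to\infty}\ \sup_{f\in\mathcal F_q}P_f\Big\{\sup_{n\ge N}T_n(\hat f)>z\Big\}=1-\Phi(z).$$

*b) No estimate $\tilde f$ does better, even at a single sample size:*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_q}P_f\{T_n(\tilde f)>z\}\ge1-\Phi(z).$$

**Corollary.** *Under the conditions of Theorem 1, for any random sample size $\nu\ge N$, the ball with centre $\hat f_\nu$ and squared radius $R_\nu+z\sigma_\nu$ covers $f$ with probability at least $\Phi(z)-o(1)$ as $N\to\infty$, uniformly in $\nu$ and $f\in\mathcal F_q$.*

**Theorem 2.** *Let 1⁰ and 2⁰ hold with $q=\infty$.*

*a) For every $\delta>0$,*
$$\lim_{N\to\infty}\ \sup_{f\in\mathcal F_\infty}P_f\Big\{\sup_{n\ge N}\frac{T_n(\hat f)}{\kappa_n}>(1+\delta)\|f\|\Big\}=0.$$

*b) Let $p\le4$ and let $\tilde f$ be any estimate. For all $f$ in a dense $G_\delta$ subset of $\mathcal F_\infty$ (in the $L_2$ metric), almost surely*
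$$\limsup_{n\to\infty}\frac{\|\tilde f_n-f\|^2-R_n}{\sigma_n\sqrt{2\log\log n}}\ge\Big(\int f^2\Big)^{1/2}.$$

By a), the recursive estimate satisfies the opposite inequality at every $f\in\mathcal F_\infty$.

**Theorem 3.** *Let 1⁰ and 2⁰ hold with $q=\infty$. Put*
$$\gamma_p=\max_{f\in\mathcal F_\infty}\|f\|>1\quad(p\le4),\qquad\gamma_p=1\quad(p\ge5).$$
*If $\gamma<\gamma_p$, then for every estimate and every $N\ge3$,*
$$\sup_{f\in\mathcal F_\infty}P_f\Big\{\sup_{n\ge N}\frac{T_n(\tilde f)}{\kappa_n}>\gamma\Big\}=1.$$
*If $\gamma>\gamma_p$, the left side tends to zero as $N\to\infty$ for a suitable estimate. For $p\le4$ one can take $\hat f$. For $p\ge5$ the estimate depends on $s$, $Q$ and $\gamma$.*

**3.** We begin with linear estimates. The positive constants $C,c$ do not depend on $f$ or $n$, and $n$ is assumed large. A quantity is *negligible* if it is $O(n^{-c}\sigma_n)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $f$. Such events may be intersected over all $n\ge N$. We write $\|\xi\|_r=(E|\xi|^r)^{1/r}$, where $r\ge2$ is arbitrary and constants may depend on $r$. If $\|\xi\|_r\le Cx_n$ for every $r$, then $|\xi|\le n^\varepsilon x_n$ w.o.p. for every $\varepsilon>0$.

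Since $s>p/2$, we have $k\le n^{1/2-c}$, and for admissible $\tau$,

$$\ell_j\le\min\{1,C(k/d_j)^2\},\qquad n(1-\ell_j)\tau_j=\ell_j.\tag{4}$$

Hence $\sum d_j\ell_j\le Ck$, and $\sum\varepsilon_jd_j\ell_j=o(k)$ for any fixed sequence $\varepsilon_j\to0$. Using one level with $d_j\asymp k$ gives $R_n\ge ck/n$. By (4), $\tau^{(n)}$ then has $\ell_j\ge c$ on some level with $d_j\asymp k$. This proves (3).

Put $v_j=\int f\sum_{a\in A_j}\psi_a^2$. Uniformly over $\mathcal F_\infty\supset\mathcal F_q$,

$$\sup f\le C,\qquad|f(x)-f(y)|\le C|x-y|^c,\qquad|v_j-d_j|\le Cd_j^{1/2-c}.\tag{5}$$

The first two bounds hold because level $j$ of $f$ is bounded by $C2^{-j(s-p/2)}$, and its gradient by $2^j$ times this. For $p/2<s'<\min(s,p)$, the same level has Sobolev $H^{s'}$ norm at most $C2^{j(s'-s)}$. So $\mathcal F_\infty$ is bounded in $H^{s'}$ and, being closed, compact in $L_2$. The function $\sum_{A_j}\psi_a^2$ has period $2^{-j}$, mean $d_j$ and is at most $Cd_j$. Parseval's identity now gives $|v_j-d_j|\le Cd_j2^{-js'}$.

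Below, an *array* $U$ is a finite sequence of bounded centred random vectors $U_i=U_i(X_i)$ in $\ell_2$. Put

$$\alpha(U)^2=\sum_i\|\mathrm{Cov}\,U_i\|_{\rm op}+\max_i\sup|U_i|^2,\qquad\alpha^*(U)^2=\sum_iE|U_i|^2+\max_i\sup|U_i|^2.$$

**Lemma 1.** *For arrays $U,V$ and a nonrandom vector $b$,*
$$\Big\|\sum V_i\Big\|_r\le C\alpha^*(V),\qquad\Big\|\sum\langle b,U_i\rangle\Big\|_r\le C\alpha(U)|b|,\qquad\Big\|\sum_{i\ne i'}\langle U_i,V_{i'}\rangle\Big\|_r\le C\alpha(U)\alpha^*(V).$$

*Proof.* The first bound is Rosenthal's inequality in Hilbert space [12], and the second is its scalar case. The third sum is four times the average of $\langle\sum_{i\in I}U_i,\sum_{i\notin I}V_i\rangle$ over all index sets $I$. Condition on the second factor, apply the second bound, and then apply the first. ∎

Call $(U,b)$ *regular* if $U$ has at most $2n$ terms and
$$\|\mathrm{Cov}\,U_i\|_{\rm op}\le C/n^2,\qquad|U_i|^2\le Ck/n^2,\qquad|b|^2\le Ck/n.$$
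Define
$$Z(U,b)=\sum_{i\ne i'}\langle U_i,U_{i'}\rangle-2\sum_i\langle b,U_i\rangle.$$

**Lemma 2.** *Let $(U,b)$ and $(U',b')$ be regular, and put $Z=Z(U,b)$, $L=|\sum U_i-b|^2$.*

*a) $\|Z\|_r\le C\sigma_n$ and $\|L-EL-Z\|_r\le C\sigma_n\sqrt{k/n}$.*

*b) $\|Z-Z(U',b')\|_r\le C\sigma_n\big(\sqrt n\,\alpha(U-U')+\sqrt{n/k}\,|b-b'|\big)$.*

*c) If $\mathrm{Var}\,Z\ge\sigma_n^2/2$, then $\sup_x|P\{Z\le x\sqrt{\mathrm{Var}\,Z}\}-\Phi(x)|\le Cn^{-c}$.*

*Proof.* We have $\alpha(U)\le Cn^{-1/2}$ and $\alpha^*(U)\le C\sqrt{k/n}$. Also $L-EL-Z=\sum(|U_i|^2-E|U_i|^2)$. So a) follows from Lemma 1. So does b), because the difference equals
$$\sum_{i\ne i'}\langle U_i-U_i',U_{i'}+U'_{i'}\rangle-2\sum\langle b,U_i-U_i'\rangle-2\sum\langle b-b',U_i'\rangle.$$

For c) we use the inequality of Heyde and Brown [13]: if a sum of martingale differences $\xi_i$ has variance one, its Kolmogorov distance from $\Phi$ is at most
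$$C\Big(\sum E\xi_i^4+\mathrm{Var}\sum E(\xi_i^2\mid\text{past})\Big)^{1/5}.$$
Here $Z=\sum\xi_i$ with $\xi_i=2\langle U_i,G_i\rangle$ and $G_i=\sum_{i'<i}U_{i'}-b$. First, $E\xi_i^4\le Ckn^{-4}E|G_i|^4\le Ck^3n^{-6}$. Second, the conditional variance of $\xi_i$ is $4n^{-2}|S_iG_i|^2$, where the operator $S_i=n(\mathrm{Cov}\,U_i)^{1/2}$ is bounded. Applying $S_i$ preserves regularity, so by a) the standard deviation of $|S_iG_i|^2$ is at most $C\sigma_n$. After normalization the bound is $C(k/n+1/k)^{1/5}$. ∎

Call $(f,\tau)$ *matched* if $f\in\mathcal F_q$, $\tau$ is admissible, and
$$(d_j-1)\tau_j\le e_j\le d_j\tau_j\quad\text{whenever }\tau_j>0.\tag{6}$$
Let $\psi=(\psi_a)$, $\bar\psi=\psi-\theta$, and let $\Lambda$ be the diagonal matrix with entries $\ell_j$ on level $j$. Let $b$ equal $(I-\Lambda)\theta$ on the levels with $\tau_j>0$ and zero elsewhere. Put
$$U_i=n^{-1}\Lambda\bar\psi(X_i)\quad(i\le n),\qquad Z_n=Z(U,b).$$
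On these levels, $\sum U_i-b$ is the error of the linear estimate $n^{-1}\Lambda\sum\psi(X_i)$ of $\theta$. By (4) and (5), $(U,b)$ is regular.

**Lemma 3.** *Uniformly over matched pairs, the following hold.*

*a) $E|\sum U_i-b|^2-\rho_n(\tau)$ is negligible.*

*b) We have*
$$\mathrm{Var}\,Z_n=\frac{2\|f\|^2}{n^2}\sum_jd_j\ell_j^4+\frac4n\sum_j\ell_j^2(1-\ell_j)^2\sum_{a\in A_j}f(x_a)\theta_a^2+o(\sigma_n^2).\tag{7}$$

*c) For $0<\eta\le1$ and $r\ge8$,*
$$\Big\|\max_{n\le n'\le(1+\eta)n}|Z_{n'}-Z_n|\Big\|_r\le C\sigma_n(\eta^{1/2}+n^{-1/8}).$$

*Proof.* a) By (4) and (6), $n|b|^2=\sum d_j\ell_j(1-\ell_j)+O(\log n)$. By (5),
$$n\sum E|U_i|^2=\sum\ell_j^2(v_j-e_j)=\sum d_j\ell_j^2+O(k^{1/2-c}).$$
Add the two.

b) Let $M=(\int\psi_a\psi_{a'}f)$, $\Sigma=M-\theta\theta^T$ and $h=\Lambda b$. Then
$$\mathrm{Var}\,Z_n=\frac4n\langle h,\Sigma h\rangle+\frac{2(n-1)}{n^3}\|\Lambda\Sigma\Lambda\|_{\rm HS}^2.$$
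Since $|\theta|\le C$ and $|\langle h,\theta\rangle|\le Ck/n$, replacing $\Sigma$ by $M$ costs $o(\sigma_n^2)$.

Let $F=\mathrm{diag}(f(x_a))$. For $u$ supported on level $j$, Bessel's inequality, (5) and the bounded overlap of the supports give
$$|(M-F)u|\le\Big\|\sum u_a(f-f(x_a))\psi_a\Big\|\le C2^{-cj}|u|.$$
Level $j$ of $h$ has squared norm at most $d_j\ell_j/n$. Hence $\langle h,(M-F)h\rangle=o(k/n)$ and $\|\Lambda(M-F)\Lambda\|_{\rm HS}^2=o(k)$. We may thus replace $M$ by $F$. Finally, $\sum_{A_j}f(x_a)^2=d_j(\|f\|^2+O(2^{-cj}))$.

c) Let $n\le n'<n''\le2n$. Between times $n'$ and $n''$, both $\ell_j$ and $1-\ell_j$ change by a relative amount at most $(n''-n')/n$, and the array gains $n''-n'$ terms. Lemma 2b) gives
$$\|Z_{n''}-Z_{n'}\|_r\le C\sigma_n\sqrt{(n''-n'+k)/n}.$$
On a grid of spacing $\lceil k\rceil$, dyadic chaining bounds the maximum by $C\sigma_n\eta^{1/2}$ in $\|\cdot\|_r$. Passing from each integer to the preceding grid point adds at most $C\sigma_nn^{1/r}\sqrt{k/n}\le C\sigma_nn^{-1/8}$. ∎

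**4.** We turn to the recursive estimate. In this section $\tau_j=e_j/d_j$, so that $(f,\tau)$ is matched. For an active block $B$ of level $j$ put
$$e_B=|\theta_B|^2,\qquad v_B=E|\psi_B(X_1)|^2,\qquad w_B=e_B+v_B/m_j,\qquad\lambda_B=e_B/w_B,$$
with $0/0=0$. Define
$$\Delta_n=\sum_{B\text{ active}}w_B(\ell_j-\lambda_B)^2,\qquad D_n=R_n-\rho_n(\tau)+\tfrac12\Delta_n.$$
The nonrandom number $D_n\ge0$ measures how far $f$ is from being least favourable at time $n$.

**Lemma 4.** *W.o.p., $T_n(\hat f)\le(Z_n-D_n)/\sigma_n+n^{-c}$.*

*Proof.* Fix an active block and drop the subscripts. Apply Lemma 1 to the array $\bar\psi_B(X_i)/m$, $n_j<i\le n$. Since $d_j\le Cn^{2/3}$, it has $\alpha^2\le C/n$ and $\alpha^{*2}\le w+C/n$. Apply the scalar bound also to the sums of $|\bar\psi_B(X_i)|^2/m^2$ and of $|\psi_B(X_i)|^2/m^2$. Their terms are at most $C/n$ and their expectations are at most $w$. With $t=k^{1/8}$, we obtain w.o.p.
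$$\big||Y|^2-w\big|,\quad|\langle Y,\theta_B\rangle-e|,\quad|\hat v-v|/m\ \le\ \zeta:=t\big(\sqrt{w/n}+1/n\big).$$

Let $L(x)=|xY-\theta_B|^2$. We claim that for $0\le x\le1$,
$$L(\hat\lambda)\le L(x)-\tfrac12w(x-\lambda)^2+Ct^2/n.\tag{8}$$
If $w<16t^2/n$, every term is $O(t^2/n)$. Otherwise $\zeta\le w/2$, $\zeta^2/w\le4t^2/n$ and $|\hat\lambda-\lambda|\le4\zeta/w$. Moreover
$$|L(x)-L(\lambda)-w(x-\lambda)^2|\le4\zeta|x-\lambda|.$$
Using this at $x$ and at $\hat\lambda$ proves (8).

Sum (8), with $x=\ell_j$, over the $O(\log^{p+1}n)$ active blocks. Up to a negligible term,
$$\|\hat f_n-f\|^2\le\Big|\sum U_i'-b'\Big|^2-\tfrac12\Delta_n.$$
Here $U_i'=\ell_j1\{i>n_j\}\bar\psi(X_i)/m_j$ and $b'=b$ on an active level $j$, while $U_i'=0$ and $b'=\theta$ on the other levels.

It remains to compare $(U',b')$ with $(U,b)$. By (4), $\ell_jn_j\le Ck^{3/2}$, and
$$n^{-2}\sum_jd_j\ell_j^2n_j\le Ck^{5/2}n^{-2}\quad\text{is negligible}.\tag{9}$$
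On inactive levels $n_j>n/2$ and $\ell_je_j\le2d_j\ell_j^2/n$. Hence (9) bounds, up to a constant, both $|b-b'|^2$ and the difference between $E|\sum U_i'-b'|^2$ and $E|\sum U_i-b|^2$.

The vector $U_i-U_i'$ is obtained by multiplying each level of $\bar\psi(X_i)$ by a number of size at most $Cn^{-1}\min(1,k^{3/2}/i)$. Thus $n\,\alpha(U-U')^2\le Ck^{3/2}/n$. The pair $(U',b')$ is regular, and Lemmas 2a), 2b) and 3a) finish the proof. ∎

Call $n$ *critical* for $f$ if $D_n\le R_n/\log n$. By Lemmas 2a) and 4,
$$T_n(\hat f)\le-k^{1/4}\quad\text{w.o.p. if $n$ is not critical.}\tag{10}$$

**Lemma 5.** *Let $n\to\infty$, and let $f\in\mathcal F_q$ vary so that $n$ is critical for $f$.*

*a) We have $\sigma_n(\tau)/\sigma_n\to1$ and $\mathrm{Var}\,Z_n=(\|f\|^2+o(1))\sigma_n^2$.*

*b) If $q<\infty$, then $\|f\|\to1$. If moreover $n'\ge n$ is also critical for $f$, then $n'/n\to1$.*

*Proof.* We may pass to subsequences. Choose integers $J$ with $y_n=n2^{-(2s+p)J}\to y\in(0,\infty)$. Put $u_i=Q^{-2}4^{(J+i)s}d_{J+i}\tau_{J+i}$ for $i\ge-J$, and $u_i=0$ otherwise. Then $\rho_n(\tau)=Q^24^{-Js}\mathcal R(y_n,u)$, where
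$$\mathcal R(y,u)=\sum_{i\in\mathbb Z}\frac{4^{-is}u_i}{1+yc_iu_i},\qquad c_i=\frac{Q^2}{d_0}2^{-(2s+p)i}.$$

The set $\{u\ge0:\|u\|_{\ell_{q/2}}\le1\}$ is convex, and compact under coordinatewise convergence. On it the terms of $\mathcal R$ are at most $C\min(4^{-is},2^{ip})$, locally uniformly in $y$. So $\mathcal R$ is continuous, and by strict concavity it has a unique maximizer $u(y)$. Since $\rho_n(\tau)/R_n\to1$, we have $u\to u(y)$ coordinatewise. The same holds for the rescaled $\tau^{(n)}$. Dominated convergence gives $\sigma_n(\tau)/\sigma_n\to1$.

Next, $w_B(\ell_j-\lambda_B)=\ell_jv_B/m_j-(1-\ell_j)e_B$. By the Cauchy–Schwarz inequality,
$$\sum_{B\text{ active}}\ell_j^2(1-\ell_j)\Big|(1-\ell_j)e_B-\frac{\ell_jv_B}{m_j}\Big|\le C\sqrt{\Delta_nk/n}=o(k/n).\tag{11}$$
Let $f_B$ be a value of $f$ on the cube of $B$, and let $\varepsilon_j=(j+1)^{-c}$. By (5),
$$\sum_{a\in A_j}f(x_a)\theta_a^2=\sum_{B\subset A_j}f_Be_B+O(\varepsilon_je_j),\qquad\sum_{B\subset A_j}f_Bv_B=d_j\big(\|f\|^2+O(\varepsilon_j)\big).$$
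By (9), we may disregard inactive levels and replace $m_j$ by $n$. So (11) turns the second term of (7) into $4n^{-2}\|f\|^2\sum d_j\ell_j^3(1-\ell_j)+o(\sigma_n^2)$. Since $2\ell^4+4\ell^3(1-\ell)=2\ell^3(2-\ell)$, this proves a).

Let $q<\infty$. As $\mathcal R$ increases strictly in each coordinate, $\sum u_i(y)^{q/2}=1$. Therefore $u\to u(y)$ in the norm of $\ell_{q/2}$, and
$$\|f\|^2-1=Q^2\sum_j4^{-js}u_{j-J}\to0.$$

Norm convergence also shows that almost all of the sum $\sum u_i^{q/2}$ comes from levels within a bounded distance of $J$. The same is true of the index that corresponds to $n'$, so $n'/n$ is bounded. Suppose $n'/n\to\vartheta$. Then $u(y)=u(\vartheta y)$; call this vector $u^*$.

Transferring a small part of $\sum (u_i^*)^{q/2}$ from a positive coordinate to another coordinate cannot increase $\mathcal R$. Hence, for some $\mu>0$,
$$\frac{4^{-is}}{(1+yc_iu^*_i)^2}=\mu\,(u_i^*)^{q/2-1}\quad\text{if }u_i^*>0,$$
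and the left side is at most $\mu$ for all $i$. In particular $c_iu_i^*\to\infty$ as $i\to-\infty$.

The same conditions hold at $\vartheta y$ with another multiplier. So $(1+\vartheta yc_iu_i^*)/(1+yc_iu_i^*)$ is constant over the positive coordinates. Its limit as $i\to-\infty$ is $\vartheta$, but for $\vartheta>1$ it is always less than $\vartheta$. Thus $\vartheta=1$. ∎

Lemma 5a) also shows that $\sigma_{n'}/\sigma_n\to1$ for critical times with $n'/n\to1$.

*Proof of the upper bound in Theorem 1a).* By (10), only critical times matter. Let $\nu$ be the first critical time with $\nu\ge N$, if there is one. It is nonrandom. By Lemma 5b), all critical times $n\ge N$ lie in $[\nu,(1+\eta_N)\nu]$, where $\eta_N\to0$ does not depend on $f$. By Lemmas 3c) and 4, the maximum of $T_n(\hat f)$ over these times is at most $Z_\nu/\sigma_\nu+o_P(1)$. By Lemmas 2c) and 5, $Z_\nu/\sigma_\nu$ is asymptotically standard normal. All these statements are uniform in $f$. ∎

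*Proof of Theorem 2a).* Choose $\varepsilon>0$ with $(1+\delta/3)^2(1-\varepsilon)>1$. Divide time into the intervals $[\exp(i^{1-\varepsilon}),\exp((i+1)^{1-\varepsilon}))$. Let $\nu_i$ be the first critical time in the $i$th interval, if there is one. By Lemmas 2c) and 5a), for large $i$,
$$P_f\{Z_{\nu_i}>(1+\delta/2)\|f\|\sigma_{\nu_i}\kappa_{\nu_i}\}\le(\log\nu_i)^{-(1+\delta/3)^2}+C\nu_i^{-c}.$$
The interval has relative length $O(i^{-\varepsilon})$. By Lemma 3c), the probability that $|Z_n-Z_{\nu_i}|>\sigma_{\nu_i}$ for some later $n$ in it is $O(i^{-r\varepsilon/2})$. For large $r$, both bounds are summable in $i$, uniformly in $f$. Lemma 4 and (10) complete the proof. ∎

**5.** The lower bounds rest on one fact: under a suitable prior, the realized error of an arbitrary estimate is almost never much below the realized error of the linear estimate.

Fix a strictly positive $g\in\mathcal F_q$ with finitely many nonzero coefficients. Assume that either $g=1$, or $q=\infty$ and $p\le4$. Constants may now depend on $g$. Since $\beta=s/p>1/2$, we can choose $0<\varepsilon<1/4$ with
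$$\beta(1-2\varepsilon)>\frac{1+\varepsilon}2,\qquad\frac{3\beta}2>(1+\varepsilon)\frac{4\beta+1}{4\beta+2}.\tag{12}$$

Let $I_N=\{N\}$ if $q<\infty$, and $I_N=[N,N^{1+\varepsilon}]$ if $q=\infty$. In both cases $\tau^{(n)}=\tau^{(N)}$ on $I_N$. Let $\tau$ equal $\tau^{(N)}$ on the levels with $k_N^{1/2-\varepsilon}\le d_j\le N^{3/4}$, and zero elsewhere. For $n\in I_N$,
$$0\le R_n-\rho_n(\tau)\le Ck_N^{1/2-\varepsilon}/n+CN^{-3\beta/2}.\tag{13}$$
This is negligible by (12), because $\sigma_n\asymp n^{-(4\beta+1)/(4\beta+2)}$. It follows also that $\sigma_n(\tau)/\sigma_n\to1$.

**Lemma 6.** *For large $N$ there is a prior $\Pi_N$ on $\mathcal F_q$ with the following properties, uniformly in $n\in I_N$.*

*a) Uniformly over a set of densities of full measure, $(f,\tau)$ is matched, $\sup|f-g|=o(1)$ and $\mathrm{Var}_fZ_n=(\|g\|^2+o(1))\sigma_n^2$.*

*b) If $f$ is drawn from $\Pi_N$ and the sample from $f$, then for every estimate, w.o.p.,*
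$$T_n(\tilde f)\ge Z_n/\sigma_n-\eta_N.$$
*Here $\eta_N$ is nonrandom, $\eta_N=o(1)$ if $g=1$, and $\eta_N=O(1)$ otherwise.*

*Proof.* All vectors in this proof are restricted to the levels with $\tau_j>0$. For large $N$, $g$ has no coefficients there. Put $f_\theta=g+\langle\theta,\psi\rangle$. For $a\in A_j$, let $g_a$ be the mean of $g$ over $x_a+[0,2^{-j})^p$, so that $\sum_{A_j}g_a=d_j$. Let $G=\mathrm{diag}(g_a)$, and let $\pi$ be the density of independent variables $\theta_a\sim N(0,\tau_jg_a)$.

On level $j$ write $\theta_a=\sqrt{\tau_jg_a}\,\varrho\,\omega_a$, where $\omega$ is uniform on the unit sphere and $\varrho^2$ is an independent $\chi^2_{d_j}$ variable. By Chebyshev's inequality, with probability at least $1/2$,
$$\Big|\sum g_a\omega_a^2-1\Big|+\Big|\sum g_a^2\omega_a^2-d_j^{-1}\sum g_a^2\Big|\le Cd_j^{-1/2}.\tag{14}$$
Given such an $\omega$, condition (6) places $\varrho^2$ in an interval of length at least $1/2$ within $C\sqrt{d_j}$ of $d_j$. This has probability at least $cd_j^{-1/2}$. Hence the event $\Omega$ that (6) and (14) hold on all the levels has $\pi(\Omega)\ge\exp(-C\log^2N)$. Let $\Pi_N$ be the law of $f=f_\theta$ given $\Omega$.

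On $\Omega$ we have $\sup|f-g|=o(1)$. So $f\ge c$, $f\in\mathcal F_q$, and the pair is matched. By (6) and (14), $\sum_{A_j}f(x_a)\theta_a^2=(\|g\|^2+o(1))d_j\tau_j$. Substituting in (7) proves a).

For b), put $S=\sum U_i-b$. Write the coefficient vector of $\tilde f_n$ as $n^{-1}\Lambda\sum\psi(X_i)-xu$, where the number $x\ge0$ and the unit vector $u$ are functions of the sample $\mathbf X$. Then
$$\|\tilde f_n-f\|^2\ge|S-xu|^2\ge|S|^2-\langle u,S\rangle_+^2.\tag{15}$$
By Lemmas 2a), 3a) and (13), $|S|^2-R_n-Z_n$ is negligible w.o.p. It remains to bound $\langle u,S\rangle$ from above.

The function $P(\theta,\mathbf x)=\pi(\theta)1\{f_\theta\ge0\}\prod_if_\theta(x_i)$ has integral at most one. Put $w=w(\mathbf X)=n^{-1/2}\Lambda Gu$. Integrating first in $\theta$ and using translation invariance, we get
$$E\,\frac{P(\theta+w,\mathbf X)}{P(\theta,\mathbf X)}\le\frac1{\pi(\Omega)}.$$
By Markov's inequality, the logarithm of this ratio is at most $\log^3N$ w.o.p.

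Let $\phi=\langle w,\psi\rangle$. Since $d_j\le N^{3/4}$, we have $\sup|\phi|\le CN^{-1/8}$. By the binomial Chernoff bound, w.o.p. the support of every $\psi_a$ of level $j$ contains at most $Cn/d_j$ observations. At each point at most $C\log N$ of the $\psi_a$ are nonzero. Thus $\sum_i\phi(X_i)^2\le Cn|w|^2\log N\le C\log N$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ now gives
$$\sum_i\log\frac{f_{\theta+w}(X_i)}{f_\theta(X_i)}\ge\sqrt n\,\langle u,\Lambda W\rangle-C\log N,\qquad W=\frac1n\sum_i\frac{G\psi(X_i)}{f(X_i)}.$$
By (4), $\log[\pi(\theta+w)/\pi(\theta)]\ge-\sqrt n\,\langle u,b\rangle-C$. Therefore, w.o.p.,
$$\langle u,\Lambda W-b\rangle\le Cn^{-1/2}\log^3N.\tag{16}$$

Now $S-(\Lambda W-b)=\sum V_i$, where $V_i=n^{-1}\Lambda[\bar\psi(X_i)-G\psi(X_i)/f(X_i)]$. Given $f$, these vectors are centred, because $\int\psi_a=0$, and $(V,0)$ is regular. Moreover
$$E_f\Big|\sum V_i\Big|^2\le\frac Cn\sum_j\ell_j^2\sum_{a\in A_j}\int\psi_a^2(f-g_a)^2\le\frac Cn\sum_jd_j\ell_j^2\big(\|f-g\|^2+4^{-j}\sup|\nabla g|^2\big).$$
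Since $\|f-g\|^2\le Ck_N^{-\beta(1-2\varepsilon)}$, the first part is negligible by (12). The second part vanishes if $g=1$. It is $O(\sigma_n)$ if $p\le4$, because then $4^{-j}\le Cd_j^{-1/2}$.

In particular $\alpha^*(V)^2\le C\sigma_n$. By Lemmas 1 and 2a), $|\sum V_i|^2$ differs from its mean by at most $C\sigma_n(k^{-1/4}+\sqrt{k/n})$ in every $\|\cdot\|_r$, which is negligible w.o.p. Together with (15) and (16), this proves b). ∎

*Proof of Theorem 1b).* Take $g=1$ and $n=N$. By Lemmas 2c) and 6, the $\Pi_N$-average of $P_f\{T_N(\tilde f)>z\}$ is at least $1-\Phi(z)-o(1)$. This proves b) and completes a). ∎

*Proof of Theorem 2b).* Let $q=\infty$, let $g$ be as above, and let $0<\delta<1/2$. We first show that
$$\int P_f\{T_n(\tilde f)>(1-2\delta)\|f\|\kappa_n\text{ for some }n\in I_N\}\,\Pi_N(df)\to1.\tag{17}$$

Put $H=\lceil\log^2N\rceil$ and $\nu_i=NH^i$ for $0\le i\le i_0=\lfloor\varepsilon\log N/\log H\rfloor$. For $i\ge1$, obtain $Z_i'$ from $Z_{\nu_i}$ by replacing the first $\nu_{i-1}$ terms of the array by zero. Lemma 2b) gives $\|Z_i'-Z_{\nu_i}\|_2\le C\sigma_{\nu_i}H^{-1/2}$. Since $i_0/H\to0$, with probability tending to one $|Z_i'-Z_{\nu_i}|\le\sigma_{\nu_i}$ for all $i$.

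Given $f$, the variables $Z_i'$ are independent, with variances $(\|g\|^2+o(1))\sigma_{\nu_i}^2$. By Lemma 2c), each exceeds $(1-\delta)\|g\|\sigma_{\nu_i}\kappa_N$ with probability at least $(\log N)^{\delta-1}$. As $i_0(\log N)^{\delta-1}\to\infty$, at least one does so with probability tending to one. Since $\kappa_n/\kappa_N\to1$ on $I_N$, Lemma 6 yields (17).

Now let $p\le4$. For integers $m\ge3$ put
$$\mathcal G_m=\Big\{f\in\mathcal F_\infty:\ P_f\{T_n(\tilde f)>(1-\tfrac1m)\|f\|\kappa_n\text{ for some }n\ge m\}>1-\tfrac1m\Big\}.$$
This set is open. Indeed, if $f\in\mathcal G_m$, the probability still exceeds $1-1/m$ when $n$ is restricted to some finite range and the inner inequality is required with some positive margin. A change from $f$ to $f'$ changes $\|\tilde f_n-f\|$ by at most $\|f-f'\|$. It changes the law of $n$ observations by at most $n\|f-f'\|$ in total variation.

The strictly positive finite sums $g$ are dense in $\mathcal F_\infty$: mix $f$ with a little of the uniform density and truncate its uniformly convergent expansion. By (17) and Lemma 6a), each such $g$ is a limit of points of $\mathcal G_m$. So $\mathcal G_m$ is dense.

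By Baire's theorem, $\bigcap\mathcal G_m$ is a dense $G_\delta$. For $f$ in this set, the events in the definition decrease with $m$ and their probabilities tend to one. Hence almost surely they all occur. ∎

**6.** When $f$ is not constant, the noise on different levels is correlated. For $p\ge5$, the gain from using this correlation exceeds the fluctuations of the error.

**Lemma 7.** *Let $q=\infty$, $p\ge5$, $f_0\in\mathcal F_\infty$ and $f_0\ne1$. There is a linear estimate such that $\|\tilde f_n-f\|^2\le R_n$ w.o.p., uniformly over an $L_2$ neighbourhood of $f_0$ in $\mathcal F_\infty$.*

*Proof.* Let $\Psi$ be the mother wavelet on the line. There is a wavelet $\chi$ of some level $l\ge1$ with $\int x\Psi(x)\chi(x)\,dx\ne0$. Otherwise, by dilation and translation, $x\Psi(x)$ would be orthogonal to all wavelets of nonzero level, and so would be a finite combination of integer translates of $\Psi$. The Fourier transform of $\Psi$ would then solve a homogeneous linear differential equation of first order. It vanishes at zero, so it would vanish identically.

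Choose $j=j(n)$ with $d_j\asymp k$, and put $j'=j+l$. For a function $\phi$, let $\Gamma(\phi)$ be the matrix with entries $\int\psi_a\psi_{a'}\phi$, where $a\in A_j$ and $a'\in A_{j'}$. It has boundedly many nonzero entries in each row and column. Orthogonality and the Poincaré inequality on cubes of side $C2^{-j}$ give
$$\|\Gamma(\phi)\|_{\rm HS}^2\le C_0d_j4^{-j}\|\nabla\phi\|^2.$$

Let $g$ be a fixed smooth nonconstant function. Then $\|\Gamma(g)\|_{\rm op}\le C2^{-j}$. Consider the pairs of tensor wavelets modelled on $\Psi$ and $\chi$ in coordinate $i$, and on two nonorthogonal scaling functions of levels $0$ and $l$ in the other coordinates. By Taylor's formula their entries are $2^{-j}(c_1\partial_ig(x_a)+o(1))$, with $c_1\ne0$. Summing over $i$ and the grid gives, for large $j$,
$$\|\Gamma(g)\|_{\rm HS}^2\ge c_0d_j4^{-j}\|\nabla g\|^2.$$
The constants $c_0$ and $C_0$ depend only on the basis.

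Since $\mathcal F_\infty$ is bounded in $H^{s'}$ with $s'>1$, the $L_2$ and $H^1$ topologies agree on it. Choose $g$ close enough to $f_0$ in $H^1$. Then, for all $f$ in a neighbourhood of $f_0$,
$$\langle\Gamma(g),\Gamma(f)\rangle_{\rm HS}\ge ck4^{-j}.\tag{18}$$

Let $\Lambda$ correspond to $\tau=\tau^{(n)}$. Let $\Xi$ have only two nonzero blocks,
$$\Xi_{jj'}=-\frac{\Gamma(g)}{1-\ell_j},\qquad\Xi_{j'j}=\frac{\Gamma(g)^T}{1-\ell_{j'}}.$$
Both denominators are bounded below. Estimate $\theta$ by $n^{-1}\mathsf A\sum\psi(X_i)$, where $\mathsf A=\Lambda+\delta\Xi$.

The matrix $(I-\Lambda)\Xi$ is antisymmetric, so the squared bias is
$$|(I-\Lambda)\theta|^2+\delta^2|\Xi\theta|^2\le\frac1n\sum_id_i\ell_i(1-\ell_i)+C\delta^2\frac{k4^{-j}}n.$$
With $M$ as in Lemma 3, the variance term is at most
$$\frac1n\mathrm{tr}(\mathsf AM\mathsf A^T)\le\frac1n\sum_i\ell_i^2v_i-2\delta(\tau_j-\tau_{j'})\langle\Gamma(g),\Gamma(f)\rangle_{\rm HS}+C\delta^2\frac{k4^{-j}}n.$$

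We have $\tau_j-\tau_{j'}\ge c/n$. By (5) and (18), for a small fixed $\delta$ the mean error is at most $R_n-ck4^{-j}/n$, up to a negligible term. Since $p\ge5$,
$$k4^{-j}/n\asymp\sigma_nk^{1/2-2/p}\ge\sigma_nk^{1/10}.$$
The pair $(n^{-1}\mathsf A\bar\psi(X_i),(I-\mathsf A)\theta)$ is regular, and Lemma 2a) completes the proof. ∎

*Proof of Theorem 3.* For $p\le4$, both assertions follow from Theorem 2, since a dense set contains densities with $\|f\|$ arbitrarily close to $\gamma_p$.

Let $p\ge5$. The assertion for $\gamma<1$ follows from (17) with $g=1$, which holds in every dimension.

Let $\gamma>1$ and choose $1<\gamma'<\gamma$. The set $\mathcal K=\{f\in\mathcal F_\infty:\|f\|\ge\gamma'\}$ is compact and does not contain $1$. Cover it by finitely many balls with centres $f_i$ and radii $r_i$, such that Lemma 7 applies within distance $3r_i$ of $f_i$. At time $n$, use the linear estimate of the first $i$ with $\|\hat f_n-f_i\|<2r_i$. If there is no such $i$, use $\hat f_n$.

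By Lemmas 2a) and 4, $\|\hat f_n-f\|<\min r_i$ w.o.p. So, w.o.p., any linear estimate that is used has error at most $R_n$, and one is used if $f\in\mathcal K$. If $f\notin\mathcal K$, then $\|f\|<\gamma'$ and Theorem 2a) controls $\hat f$. ∎

**Remark.** Theorems 1–3 concern all estimates and all large $n$ at once, whereas [2–5] concern particular estimates. Theorem 2b) shows that, for $p\le4$, the factor $\int f^2$ of [2] belongs to the estimation problem itself. Lemma 7 shows that this restriction on $p$ is necessary. Unlike [2], we work on the torus and without a weight function. The numbers $R_n$ and $\sigma_n$ refer to the wavelet norm (2), and the cases $s\le p/2$ and $q<2$ are not treated.

At a fixed sample size, minimax quantiles are studied up to constant factors in [14], second-order terms in Pinsker's theorem for the mean risk in [15], and confidence balls around adaptive shrinkage estimates in [16]. Several ideas used here come from earlier work:

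- Block shrinkage is taken from [17, 18], and the martingale treatment of the squared error from [4].
- Lemma 5b) is related to the superefficiency at fixed functions found in [19].
- The shift of the parameter in Lemma 6 is in the spirit of the Bobrovsky–Zakai inequality [20].
- Lower bounds of iterated logarithm type that hold for all procedures are known in data compression [21].
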